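\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\score}{\mathsf{sc}}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\KL}{\mathsf{KL}}
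\newcommand{\TV}{\mathsf{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Diffusion Models Adapt to Unknown Gaussian Structure\\ Under Calibrated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data lie near a low-dimensional set, diffusion samplers converge at a rate free of the ambient dimension $d$ for many choices of update coefficients. These guarantees are lost once a full-rank Gaussian of unknown covariance is added to the data. We restore them by changing only the injected noise, in a way that does not depend on the target. First, one explicit variance, lying between the two standard DDPM choices, reaches accuracy $\veps$ in total variation (TV) distance within $\wt O(k/\veps)$ iterations for the sum of a $k$-dimensional signal and an arbitrary nondegenerate Gaussian. This requires scores that are accurate along an auxiliary process. Second, if the scores are accurate only along the forward process, every memoryless sampler with scalar coefficients and independent noise needs $\Omega(\sqrt{d/\log d})$ iterations on a single Gaussian. Third, a fixed correlation of size $\wt O(1/T)$ among the $T$ noise vectors removes this barrier. It gives the rate $\wt O(k/\veps)$, under the standard score error, for all finite or continuous mixtures of Gaussians with arbitrary covariances. There $k$ is the mutual information between the mixture label and the slightly noised data.
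\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Diffusion models \citep{ho2020,song2021score} turn Gaussian noise into data by a sequence of denoising updates, each of which calls a learned score function. The number of calls determines the cost of sampling, and in practice it is far smaller than the dimension of the data. The leading explanation is geometric. If the data lie near a set of intrinsic dimension $k$, the number of iterations scales with $k$ instead of the ambient dimension $d$ \citep{liyan2024a,liyan2024b,huang2024,potaptchik2024,liang2025}.

Given score estimates $s_t(\cdot)$, the samplers in these works take the form
\begin{align}
Y_T\sim\cN(0,I_d),\qquad Y_{t-1}=\frac{1}{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\quad t=T,\dots,2, \label{eq:sampler}
\end{align}
with a noise schedule $(\alpha_t)$, scalar coefficients $(\eta_t,\sigma_t^2)$, and independent $Z_t\sim\cN(0,I_d)$. \citet{cai2026} recently obtained the iteration complexity $\wt O(k/\veps)$ for a wide range of coefficients. They observed that a change of coefficients mainly changes the variance of the Gaussian noise carried by the iterates. The sampler therefore follows an auxiliary forward process, and their bound measures the score error along that process. They asked what the precise influence of the coefficients is, and whether the score error can be measured along the canonical forward process used in training.

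Both questions become pressing when the data are not close to a low-dimensional set. Suppose that a low-dimensional signal is superposed with Gaussian texture or measurement noise of unknown, full-rank covariance. The intrinsic dimension is now $d$. Moreover, the variance of the iterates now belongs to the target, and a relative error of order $1/T$ in it costs $\sqrt d/T$ in TV distance. On the other hand, the freedom in the coefficients has not yet been put to any use. This leads to the question studied here:
\begin{center}
\textit{Can the freedom in the injected noise make diffusion samplers adapt to unknown Gaussian structure?}
\end{center}

\paragraph{Our contribution}
We show that it can. For the full-dimensional models described below, the unchanged DDPM drift reaches TV accuracy $\veps$ within
\begin{align*}
\frac{k}{\veps}\quad\text{iterations (up to logarithmic factors)},
\end{align*}
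where $k$ measures only the non-Gaussian part of the data. The samplers make one score call per iteration. They use no covariance information, no derivatives of the score and no adaptive steps.
\begin{itemize}
\item \emph{A calibrated variance} (Theorem~\ref{thm:variance}). The variances $\sigma_t^2$ act as the weights of a quadrature rule, and one choice makes this rule exponentially accurate. With that choice, an arbitrary Gaussian added to a $k$-dimensional signal costs only logarithmic factors. The two standard DDPM variances differ from it by a factor $1+\wt O(1/T)$, yet need at least order $\sqrt d$ iterations.
\item \emph{A barrier for every coefficient choice} (Theorem~\ref{thm:lower}). With independent noise and scores that are accurate only along the canonical process, every schedule and every choice of coefficients needs $\Omega(\sqrt{d/\log d})$ iterations on one fixed Gaussian.
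\item \emph{A calibrated correlation} (Theorem~\ref{thm:correlated}). A small, target-independent correlation among the $Z_t$ breaks this barrier. Under the canonical score error, it gives the rate above for all Gaussian mixtures, even when each component has its own covariance.
\end{itemize}
Thus changes to the noise that hardly matter on low-dimensional supports can reduce the iteration complexity from polynomial to polylogarithmic in $d$.

\section{Preliminaries and problem setup}
\label{sec:setup}

\paragraph{Forward process}
Let $X_0\sim p_{\mathsf{data}}$ on $\bR^d$ with $\bE\|X_0\|_2^2<\infty$, and let $T\ge2$. With $\ol\alpha_t=\prod_{i\le t}\alpha_i$, the forward marginals and their noise-to-signal ratios are
\begin{align*}
X_t=\sqrt{\ol\alpha_t}\,X_0+\sqrt{1-\ol\alpha_t}\,Z,\qquad \tau_t\defn\frac{1-\ol\alpha_t}{\ol\alpha_t}.
\end{align*}
Here $Z\sim\cN(0,I_d)$ is independent of $X_0$. Our upper bounds use the schedule that is uniform in $\log\tau_t$:
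\begin{align}
\tau_t=\tau_1e^{(t-1)h},\qquad h=\frac{L}{T-1},\qquad L\defn\log\frac{\tau_T}{\tau_1},\qquad \tau_T\ge(dT)^3\max\big\{1,\tau_1,\bE\|X_0\|_2^2\big\}. \label{eq:schedule}
\end{align}
One can take $L$ logarithmic in $d$, $T$, $1/\tau_1$ and the second moment. The notation $\wt O$ hides powers of $L$, while $\lesssim$ and $O$ hide universal constants only.

\paragraph{Score error}
Write $s_t^\star=\nabla\log p_{X_t}$. The canonical score error, which is the quantity controlled by training, is
\begin{align}
\veps_\score^2\defn\sum_{t=2}^T(1-\alpha_t)\,\bE\big\|s_t(X_t)-s_t^\star(X_t)\big\|_2^2. \label{eq:score-error}
\end{align}
Since $1-\alpha_t\le h$, this is at most $L$ times the average of the squared errors over $t$.

\paragraph{Update coefficient choices.}
DDPM \citep{ho2020} takes $\eta_t=1-\alpha_t$. Under \eqref{eq:schedule}, its two standard variances, in the parametrization of \citet{cai2026}, are $\sigma_t^2=\zeta(1-\alpha_t)$ with $\zeta=e^{-h}$ and $\zeta=1$. Improved DDPM \citep{nichol2021} interpolates between them. We single out the choice
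\begin{align}
\eta_t=1-\alpha_t,\qquad \sigma_t^2=\zeta^\star(1-\alpha_t),\qquad \zeta^\star\defn\frac{h}{e^h-1}\in(e^{-h},1). \label{eq:calibrated}
\end{align}

\paragraph{Low-dimensional structure up to Gaussians.}
Let $N_r(\cX)$ be the least number of Euclidean balls of radius $r$ that cover $\cX$. We consider two models.

\begin{assumption}[Signal plus Gaussian]\label{ass:additive}
$X_0=U+\Sigma^{1/2}G$, where $G\sim\cN(0,I_d)$ is independent of $U$ and $\Sigma\succeq\lambda_0I_d$ for some $\lambda_0>0$. The support $\cX$ of $U$ satisfies $\log N_{\sqrt{\lambda_0/d}}(\cX)\le k$ for some $k\ge1$.
\end{assumption}

\begin{assumption}[Gaussian mixture]\label{ass:mixture}
There is a discrete or continuous random label $U$ such that $X_0\mid U\sim\cN(\mu_U,\Sigma_U)$ with $\Sigma_U\succeq0$. The mutual information satisfies $I(U;X_1)\le k$ for some $k\ge1$.
\end{assumption}

In Assumption~\ref{ass:additive}, $k$ is the intrinsic dimension of the signal alone, up to a logarithmic factor. Every distribution satisfies Assumption~\ref{ass:mixture} for some $k$, with $U=\mu_U=X_0$ and $\Sigma_U=0$. The samplers do not use the representation, so the most favorable one may be chosen in the bounds.

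\section{Results}
\label{sec:results}

We begin with Assumption~\ref{ass:additive}. Let $\Sigma_t\defn\ol\alpha_t\Sigma+(1-\ol\alpha_t)I_d$, and define effective covariances and an auxiliary process by
\begin{align}
V_T\defn\Sigma_T,\qquad \alpha_tV_{t-1}=\big(I_d-\eta_t\Sigma_t^{-1}\big)^2V_t+\sigma_t^2I_d,\qquad \wh X_t\defn\sqrt{\ol\alpha_t}\,U+V_t^{1/2}Z. \label{eq:effective}
\end{align}
For $\Sigma=0$ this is the construction of \citet{cai2026}. Let $\wh\veps_\score$ be defined by \eqref{eq:score-error} with $\wh X_t$ in place of $X_t$.

To see where \eqref{eq:calibrated} comes from, take $\eta_t=1-\alpha_t$ and solve \eqref{eq:effective} along an eigenvector of $\Sigma$ with eigenvalue $\lambda$. Then $V_1$ agrees with $\Sigma_1$ in this direction exactly when
\begin{align*}
\sum_{t=2}^T\frac{\sigma_t^2/\ol\alpha_t}{(\lambda+\tau_{t-1})^2}=\int_{\tau_1}^{\tau_T}\frac{\diff\tau}{(\lambda+\tau)^2}.
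\end{align*}
The choice \eqref{eq:calibrated} gives the weights $\sigma_t^2/\ol\alpha_t=h\tau_{t-1}$. Apart from the endpoints, this is the trapezoidal rule in $\log\tau$, which is exponentially accurate for all $\tau_1\ll\lambda\ll\tau_T$ at once. Our first theorem shows that this accuracy survives the nonlinear interaction with an arbitrary low-dimensional signal.

\begin{theorem}\label{thm:variance}
Suppose that Assumption~\ref{ass:additive} holds. Run \eqref{eq:sampler} with the schedule \eqref{eq:schedule}, $\tau_1\le\lambda_0/(dT)^2$, and the coefficients \eqref{eq:calibrated}. Then, for a universal constant $C$,
\begin{align}
\TV(X_1,Y_1)\le C\Big(\frac{kL^2}{T}+\wh\veps_\score\Big). \label{eq:thm-variance}
\end{align}
The same bound holds for $\TV(X_0,Y_1/\sqrt{\alpha_1})$.
\end{theorem}

The dimension and the spectrum of $\Sigma$ enter the first term only through $L$, and the guarantee is for the data distribution itself. As in \citet{cai2026}, the score error is measured along the auxiliary process. The next theorem shows that no choice of coefficients can avoid this.

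\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$ be a multiple of $3$, and let $X_0\sim\cN(0,\mathsf{diag}(I_{d/3},2I_{d/3},3I_{d/3}))$. Let $\ol\alpha_1,\dots,\ol\alpha_T\in(0,1]$ be arbitrary, not necessarily monotone, with $\ol\alpha_1\ge1/2$. Consider
\begin{align}
Y_T\sim\cN(0,I_d),\qquad Y_{t-1}=\kappa_tY_t+\eta_ts_t(Y_t)+\sigma_tZ_t,\quad t=T,\dots,2, \label{eq:general}
\end{align}
with arbitrary real numbers $\kappa_t,\eta_t,\sigma_t$ and independent $Z_t\sim\cN(0,I_d)$. If $T\le c\sqrt{d/\log d}$, then there are score estimates for which
\begin{align*}
\max_t\,\bE\big\|s_t(X_t)-s_t^\star(X_t)\big\|_2^2\le d^{-10}\qquad\text{and}\qquad\TV(X_1,Y_1)\ge1-d^{-10}.
\end{align*}
\end{theorem}

The coefficients in Theorem~\ref{thm:lower} may be tuned to the target. The class includes DDPM, DDIM \citep{song2021ddim}, Euler--Maruyama schemes, unadjusted Langevin correctors, re-noising steps and any final rescaling.

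We next relax the independence of the noise. Put $m=\lfloor(\log2)/h\rfloor$ and $n=\lceil L\rceil$. Let $(c_1,\dots,c_m)$ minimize $\sum_j|c_j|$ subject to
\begin{align}
\sum_{j=1}^mc_j(e^{jh}-1)^i=(e^h-1)^i,\qquad i=1,\dots,n. \label{eq:weights}
\end{align}
Define a symmetric matrix $R=(R_{ts})_{2\le t,s\le T}$ by
\begin{align}
R_{t,t+j}=\tfrac12c_je^{-jh/2}\quad(1\le j\le m),\qquad R_{tt}=e^{-h}-\sum_{j=1}^{m\wedge(T-t)}c_je^{-jh}, \label{eq:R}
\end{align}
and $R_{ts}=0$ for $|t-s|>m$. This matrix depends only on $T$ and $L$.

\begin{theorem}\label{thm:correlated}
There are universal constants $C_0,C$ such that the following holds. Suppose that Assumption~\ref{ass:mixture} holds, use the schedule \eqref{eq:schedule}, and let $T\ge C_0L^3$. Then $R\succ0$ and $\|R-I\|\le CL^3/T$. Run \eqref{eq:sampler} with $\eta_t=\sigma_t^2=1-\alpha_t$ and with centered, jointly Gaussian noise that is independent of $Y_T$ and satisfies $\bE[Z_tZ_s^\top]=R_{ts}I_d$. Then
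\begin{align}
\TV(X_1,Y_1)\le C\Big(\frac{kL^4}{T}+\veps_\score\Big). \label{eq:thm-correlated}
\end{align}
\end{theorem}

A calibrated variance corrects each Gaussian direction at the last step only. The equations \eqref{eq:weights} correct it at every step and for every eigenvalue $\lambda\ge0$. This is why the canonical score error suffices, and why the components may have different covariances.

We now discuss the consequences of these results.

\paragraph{Adaptation beyond low-dimensional supports.}
Theorem~\ref{thm:correlated} covers data made of several populations, each with its own low-dimensional signal and its own Gaussian part.

\begin{corollary}\label{cor:populations}
Let $X_0=W+\Sigma_J^{1/2}G$, where $J\in\{1,\dots,N\}$, $W\in\cX_J$, the matrices $\Sigma_j\succeq0$ are arbitrary, and $G\sim\cN(0,I_d)$ is independent of $(J,W)$. Then \eqref{eq:thm-correlated} holds with
\begin{align*}
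k=1+\log N+\max_j\log N_{\sqrt{\tau_1}}(\cX_j).
\end{align*}
\end{corollary}

With $N=1$ and $\Sigma_1=0$ we recover the rate $\wt O(k/T)$ for low-dimensional supports. With singletons $\cX_j$, every mixture of $N$ Gaussians is sampled in $\wt O((1+\log N)/\veps)$ iterations, with no condition on weights, separation or covariances. The dimension-free DDPM guarantee of \citet{licaiwei2025} requires a common isotropic covariance to which the schedule is adapted.

\paragraph{The precise influence of the variance.}
The constant in \eqref{eq:calibrated} cannot be replaced by a nearby one.

\begin{corollary}\label{cor:sharp}
Let $X_0\sim\cN(0,I_d)$. Use exact scores, independent noise, and the schedule \eqref{eq:schedule} with $\tau_1\le(dT)^{-2}$ and $T\ge2L^2$. If $\eta_t=1-\alpha_t$ and $\sigma_t^2=\zeta(1-\alpha_t)$ with $\zeta\in[0,2]$, then
\begin{align*}
Y_1\sim\cN(0,vI_d),\qquad v=\zeta/\zeta^\star+O\big((dT)^{-2}\big).
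\end{align*}
\end{corollary}

The TV distance between $\cN(0,vI_d)$ and $\cN(0,I_d)$ is of order $\min\{1,\sqrt d\,|v-1|\}$. Both standard variances have $|\zeta/\zeta^\star-1|\asymp h$, so they need $T\gtrsim L\sqrt d$ even with exact scores.

\paragraph{Comparison with existing lower bounds.}
\citet{liang2025} bound from below the one-step error caused by mismatched coefficients, and \citet{cai2026} explain why such errors can be harmless. Theorem~\ref{thm:lower} concerns the final output and all coefficients. The $\wt\Omega(\sqrt d)$ bound of \citet{xunprice2026} holds for all algorithms, but uses a large random codebook as the target. Our target is a Gaussian of condition number $3$. For it, Theorem~\ref{thm:correlated} reaches any fixed accuracy in $O(\log^4d)$ iterations under the same score guarantee. Correlating the noise therefore gives an exponential improvement over the best choice of coefficients.

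\section{Other related works}

\paragraph{Dimension dependence of diffusion samplers.}
For general data, the complexity of DDPM is nearly linear in $d$ \citep{benton2024,liyan2024b}. \citet{aghapour2026} replace $d$ by the information that $X_1$ carries about $X_0$, which corresponds to the representation $U=X_0$ in Assumption~\ref{ass:mixture}. \citet{iguchi2026} obtain intrinsic-dimension bounds for clustered Gaussian mixtures from the concentration of the posterior weights. More elaborate samplers achieve polylogarithmic dependence on $1/\veps$ \citep{chen2026a,gatmiry2026} and square-root dependence on the intrinsic dimension \citep{chen2026b}. The algorithms of \citet{chen2026a,chen2026b} are faster than ours on low-dimensional supports, but the bounds in all three works are polynomial in $d$ for the target of Theorem~\ref{thm:lower}.

\paragraph{Gaussian targets and noise design.}
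\citet{hurault2026} and \citet{perbost2026} analyze discretization errors for Gaussian data. \citet{liu2026} samples a single Gaussian efficiently by applying quadrature to smoothed score queries; see \citet{trefethen2014} for the classical quadrature theory. Other works fit the noise covariance to the target \citep{bao2022,akhtar2026}. Noise that is correlated across steps was used by \citet{leimkuhler2013} to reduce the bias of Langevin dynamics, and \citet{bu2026} study structured noise sequences in diffusion samplers.

\paragraph{Proof techniques.}
We use the known fact that the variational bound of a diffusion model is a Riemann sum for an exact likelihood formula \citep{kingma2021,kong2023}. Integrated Hessian bounds come from stochastic localization \citep{eldan2013,benton2024}. The comparison of two posteriors in Appendix~\ref{sec:pf-moments} adapts an argument of \citet{cai2026}, and the information inequality there is of the type in \citet{zhang2006}. Score estimates that are uninformative away from typical points also appear in \citet{xunprice2026}.

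\section{Discussion}

We have shown that the DDPM drift can handle unknown Gaussian structure at logarithmic cost once the noise is calibrated. A single variance suffices for a common covariance when scores are accurate along the auxiliary process. Under the canonical score error, independent noise is a real obstruction, and a small correlation removes it.

Several questions remain. Theorem~\ref{thm:lower} uses imperfect scores, and we do not know whether some choice of scalar coefficients with independent noise handles all Gaussian mixtures when the scores are exact. We do not claim that $k/\veps$ is optimal among all algorithms. Finally, the constants and logarithmic factors are not optimized, and the samplers have not been tested on trained models.

\appendix

\section{Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

We prove Theorems~\ref{thm:variance} and~\ref{thm:correlated} together. In the setting of Theorem~\ref{thm:variance}, put $\mu_U=U$, $\Sigma_U=\Sigma$ and $R=\zeta^\star I$. There we may assume $T\ge C_0kL^2$, since the bound is trivial otherwise. For a suitable universal constant $C_1\ge1$, set
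\begin{align*}
\gamma\defn C_1h\quad\text{for Theorem~\ref{thm:variance}},\qquad\gamma\defn C_1L^2h\quad\text{for Theorem~\ref{thm:correlated}}.
\end{align*}
In both cases the claimed discretization error has order $\gamma kL$, and $\gamma$ is as small as we wish when $C_0$ is large. By \eqref{eq:schedule}, $L\ge3\log(dT)\ge2$ and $1/T\le h\le\gamma$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

\paragraph{Rescaling.}
Let $y_t=Y_t/\sqrt{\ol\alpha_t}$ and $\beta_t\defn\tau_t-\tau_{t-1}=(1-\alpha_t)/\ol\alpha_t$. Both samplers become
\begin{align}
y_{t-1}=y_t+\beta_t\wt s_t(y_t)+\sqrt{\beta_t}\,Z_t,\qquad \bE[Z_tZ_s^\top]=R_{ts}I_d. \label{eq:rescaled}
\end{align}
Here $\wt s_t(y)=\sqrt{\ol\alpha_t}\,s_t(\sqrt{\ol\alpha_t}\,y)$ estimates $\nabla\log p_{\tau_t}$, and $p_\tau$ is the density of $X_0+\sqrt\tau Z$. Let $\wh Q$ be the path law of \eqref{eq:rescaled} started from $p_{\tau_T}$, and let $Q$ be the same law with exact scores. When $R$ acts on the stacked noise, it stands for $R\otimes I_d$.

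Let $p_{U,\tau}$ be the density of $\cN(\mu_U,\Sigma_U+\tau I_d)$. Define
\begin{gather*}
A(\tau)\defn(\Sigma_U+\tau I_d)^{-1},\qquad A_t\defn A(\tau_t),\qquad M(\tau)\defn A_1^{-1}A(\tau),\\
\ell_\tau\defn\log\frac{p_{U,\tau}}{p_\tau},\qquad g_\tau\defn\nabla\ell_\tau,\qquad H_\tau\defn\nabla^2\ell_\tau.
\end{gather*}
Note that $\|A\|\le1/\tau$ and $\|M\|\le1$. The derivatives of $\log p_\tau$ are polynomials in posterior moments of $x-X_0$. They grow polynomially in $x$, locally uniformly in $\tau>0$, which justifies the Gaussian calculus below for each fixed $U$.

Introduce the operator
\begin{align*}
\cA f\defn-\partial_\tau f+\tfrac12\tr(\nabla^2f)-(x-\mu_U)^\top A\nabla f.
\end{align*}
Both $p_\tau$ and $p_{U,\tau}$ solve the heat equation. This gives the first identity below, and the other two follow by differentiation and the product rule:
\begin{align}
\cA\ell=\tfrac12|g|^2,\qquad \cA g=(H+A)g,\qquad \cA\big(\tfrac12|g|^2\big)=g^\top(H+A)g+\tfrac12\|H\|_\frob^2. \label{eq:generator}
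\end{align}

\paragraph{Auxiliary sequences.}
Given $U$, we run the sampler with the score of the component $U$:
\begin{align}
x_T\sim p_{U,\tau_T},\qquad x_{t-1}=x_t-\beta_tA_t(x_t-\mu_U)+\sqrt{\beta_t}\,Z_t. \label{eq:planted}
\end{align}
The noise is centered Gaussian and independent of $x_T$. Its coordinates in an eigenbasis of $\Sigma_U$ are independent. A coordinate with eigenvalue $\lambda$ has covariance $R(\lambda)$ across time, where $R(\lambda)$ is a slight correction of $R$ supplied by Lemma~\ref{lem:calibration}. Denote the full noise covariance by $R_U$, the path law by $P_U$, and its average over $U$ by $P$. In terms of $\theta_t\defn A_t(x_t-\mu_U)$, the recursion reads
\begin{align}
\theta_{t-1}=\theta_t+\sqrt{\beta_t}\,A_{t-1}Z_t. \label{eq:theta}
\end{align}

The following lemmas hold in both settings and are proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:calibration}
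The symmetric matrices $R(\lambda)$ can be chosen so that:
\begin{enumerate}
\item[(a)] $R-I$ and $R(\lambda)-I$ have absolute row sums at most $\gamma$, and their $(t,s)$ entries vanish when $|t-s|h>\log2$;
\item[(b)] $\bE\|R_U-R\|_\frob^2\lesssim T^{-2}$;
\item[(c)] $x_1\sim p_{U,\tau_1}$ under $P_U$. In the setting of Theorem~\ref{thm:correlated}, $x_t\sim p_{U,\tau_t}$ for every $t$.
\end{enumerate}
\end{lemma}

The next lemma interpolates the pairs $(x_t,x_1)$ between grid points. Write $\omega\defn\tau-\tau_1$.

\begin{lemma}\label{lem:interpolation}
Condition on $U$. For $\tau\in[\tau_1,\tau_T]$ there is $\xi_\tau\sim\cN(\mu_U,V(\tau))$, jointly Gaussian with $x_1$, such that $(\xi_{\tau_t},x_1)$ has the law of $(x_t,x_1)$. The joint law is continuous in $\tau$. There are also matrices $D(\tau)$ and $K(\tau)$ such that, between grid points,
\begin{align}
\frac{\mathrm d}{\mathrm d\tau}\bE\big[\psi(x_1)f_\tau(\xi_\tau)\big]=\bE\Big[-\psi\,\cA f+\psi\,\langle D,\nabla^2f\rangle-\nabla\psi^\top(I+K)M\nabla f\Big] \label{eq:derivative}
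\end{align}
for smooth $\psi,f$ whose derivatives grow polynomially. The matrices $V,D,K$ are functions of $\Sigma_U$, and
\begin{align*}
\|D\|+\|K\|+\|AV-I\|+\|V'-I\|\lesssim\gamma.
\end{align*}
In the setting of Theorem~\ref{thm:correlated}, $V=A^{-1}$ and $D=0$. Finally, for smooth $\phi:\bR^d\to[0,1]$ with bounded derivatives,
\begin{align}
\big|M\,\bE[\nabla\phi(x_1)\mid\xi_\tau]\big|\lesssim\omega^{-1/2},\qquad\big\|M\,\bE[\nabla^2\phi(x_1)\mid\xi_\tau]\,M\big\|_\frob\lesssim\omega^{-1}. \label{eq:smoothing}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $z_\tau\defn\nabla\langle D(\tau),H_\tau\rangle$. Evaluate $g,H,z$ at $\xi_\tau$, and let expectations include the average over $U$. Then
\begin{gather}
\tau\,\bE|g|^2+\tau\,\bE\|H\|_\frob+\tau^3\,\bE|z|^2\lesssim k,\qquad\tau\,\bE|\langle D,H\rangle|\lesssim\gamma k, \label{eq:pointwise}\\
\int_{\tau_1}^{\tau_T}\tau\,\bE\big[\|H\|_\frob^2+|g^\top Hg|\big]\diff\tau\lesssim kL. \label{eq:integrated}
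\end{gather}
\end{lemma}

\begin{lemma}\label{lem:score}
For a path $(y_t)$, let $\cE^2\defn\sum_{t=2}^T\beta_t|\wt s_t(y_t)-\nabla\log p_{\tau_t}(y_t)|^2$. Then $\TV(Q,\wh Q)\lesssim\bE_Q[\cE\wedge1]$.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:variance} and~\ref{thm:correlated}}

Draw $U$, then a path from $P_U$, and set
\begin{align*}
\cW\defn\log\frac{\mathrm dP_U}{\mathrm dQ}-\ell_{\tau_1}(x_1).
\end{align*}
We claim that for every measurable $\phi:\bR^d\to[0,1]$,
\begin{align}
\bE[\phi(x_1)\cW]\lesssim\gamma kL. \label{eq:claim}
\end{align}

\paragraph{Step 1: the claim implies the theorems.}
Let $q$ be the terminal density of $Q$. The KL divergence between the path laws $P_U$ and $Q$ conditioned on their endpoint is nonnegative. By Lemma~\ref{lem:calibration}(c), this says that
\begin{align*}
\log\frac{p_{\tau_1}(x_1)}{q(x_1)}=\log\frac{p_{U,\tau_1}(x_1)}{q(x_1)}-\ell_{\tau_1}(x_1)\le\bE[\cW\mid U,x_1].
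\end{align*}
Let $\phi$ be the indicator of $\{p_{\tau_1}>q\}$. Since $1-1/r\le\log r$,
\begin{align}
\TV(p_{\tau_1},q)=\bE\Big[\phi(x_1)\Big(1-\frac{q(x_1)}{p_{\tau_1}(x_1)}\Big)\Big]\le\bE[\phi(x_1)\cW]\lesssim\gamma kL. \label{eq:exact-tv}
\end{align}

Next take $\phi\equiv1$. By data processing, $I(U;x_1,\dots,x_T)\ge I(U;x_1)=\bE\ell_{\tau_1}(x_1)$, so
\begin{align*}
\KL(P\,\|\,Q)=\bE\log\frac{\mathrm dP_U}{\mathrm dQ}-I(U;x_1,\dots,x_T)\le\bE\cW\lesssim\gamma kL.
\end{align*}
For $0\le F\le1$ we have $\bE_QF\le2\bE_PF+2\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le2\bE_PF+2\KL(P\,\|\,Q)$. Lemma~\ref{lem:score} therefore gives
\begin{align}
\TV(Q,\wh Q)\lesssim\bE_P[\cE\wedge1]+\gamma kL. \label{eq:score-tv}
\end{align}
For Theorem~\ref{thm:correlated}, Lemma~\ref{lem:calibration}(c) gives $\bE_P\cE^2=\veps_\score^2$. For Theorem~\ref{thm:variance}, let $P'$ be the law of \eqref{eq:planted} with $R$ in place of $R_U$. Its marginals are those of $\wh X_t/\sqrt{\ol\alpha_t}$, so $\bE_{P'}\cE^2=\wh\veps_\score^2$. The spectra of $R$ and $R_U$ lie in $[1/2,3/2]$, and hence
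\begin{align}
\bE\,\KL\big(\cN(0,R_U)\,\|\,\cN(0,R)\big)\lesssim\bE\|R_U-R\|_\frob^2\lesssim T^{-2}. \label{eq:noise-kl}
\end{align}
Pinsker's inequality then gives $\bE_P[\cE\wedge1]\le\wh\veps_\score+O(1/T)$.

The initialization costs $O(1/T)$ in TV distance, because $\KL(p_{X_T}\|\cN(0,I_d))\le\ol\alpha_T(\bE|X_0|^2+d)\lesssim T^{-2}$. Together with \eqref{eq:exact-tv} and \eqref{eq:score-tv}, this proves \eqref{eq:thm-variance} and \eqref{eq:thm-correlated}. The assertions about $R$ follow from Lemma~\ref{lem:calibration}(a). For the last sentence of Theorem~\ref{thm:variance}, conditioning on $U$ gives $\TV(X_0,X_0+\sqrt{\tau_1}Z)\lesssim\sqrt d\,\tau_1/\lambda_0\le1/T$.

It remains to prove \eqref{eq:claim}. The variables $\ell_{\tau_1}(x_1)$ and $\ell_{\tau_T}(x_T)$ are integrable, since their means are finite mutual informations. Step~2 then shows that $\cW$ is integrable, so we may assume that $\phi$ is smooth with bounded derivatives. Define
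\begin{align*}
\Phi(\tau)\defn\bE\Big[\nabla\phi(x_1)^\top M(\tau)g_\tau(\xi_\tau)+\tfrac12\phi(x_1)|g_\tau(\xi_\tau)|^2\Big].
\end{align*}

\paragraph{Step 2: the likelihood ratio is a Riemann sum of $\Phi$.}
Let $Z$ now denote the stacked noise in \eqref{eq:planted}. The exact-score sampler produces the same path from the noise $Z+e$, where $e_t\defn\sqrt{\beta_t}\,g_{\tau_t}(x_t)$. The two maps from noise to paths are triangular and have the same constant Jacobian determinant. Therefore
\begin{align*}
\log\frac{\mathrm dP_U}{\mathrm dQ}=\ell_{\tau_T}(x_T)+\Lambda+Z^\top R^{-1}e+\tfrac12e^\top R^{-1}e,\qquad\Lambda\defn\log\frac{\mathrm d\cN(0,R_U)}{\mathrm d\cN(0,R)}(Z).
\end{align*}
By \eqref{eq:pointwise} and $\beta_t\le h\tau_t$, we have $\bE|e|^2\lesssim kL$. A log-likelihood ratio with mean $\epsilon$ has absolute mean at most $\epsilon+\sqrt{2\epsilon}$, so \eqref{eq:noise-kl} gives $\bE|\Lambda|\lesssim1/T$. Lemma~\ref{lem:calibration} and Cauchy--Schwarz give
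\begin{align*}
\bE\big|Z^\top(R^{-1}-R_U^{-1})e\big|\lesssim\frac{\sqrt{kL}}T,\qquad\bE\big|e^\top(R^{-1}-I)e\big|\lesssim\gamma kL.
\end{align*}
The vector $e_t$ is a function of $U,x_T,Z_T,\dots,Z_{t+1}$. By \eqref{eq:theta}, $\partial x_1/\partial Z_t=\sqrt{\beta_t}M(\tau_{t-1})$. Gaussian integration by parts thus yields
\begin{align*}
\bE\big[\phi(x_1)Z^\top R_U^{-1}e\big]=\sum_{t=2}^T\beta_t\,\bE\big[\nabla\phi(x_1)^\top M(\tau_{t-1})g_{\tau_t}(x_t)\big].
\end{align*}
Here $M(\tau_{t-1})=M(\tau_t)(I+\beta_tA_{t-1})$ and $\|\beta_tA_{t-1}\|\le2h$. By \eqref{eq:smoothing} and \eqref{eq:pointwise}, replacing $M(\tau_{t-1})$ with $M(\tau_t)$ changes the sum by at most a constant times
\begin{align*}
h\sqrt k\int_{\tau_1}^{\tau_T}\frac{\diff\tau}{\sqrt{\tau\omega}}\le h\sqrt k\,(L+2).
\end{align*}
Collecting these bounds, we obtain
\begin{align}
\bE\Big[\phi(x_1)\Big(\log\frac{\mathrm dP_U}{\mathrm dQ}-\ell_{\tau_T}(x_T)\Big)\Big]=\sum_{t=2}^T\beta_t\Phi(\tau_t)+O(\gamma kL). \label{eq:sum}
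\end{align}

\paragraph{Step 3: the information density is the integral of $\Phi$.}
Apply \eqref{eq:derivative} with $\psi=\phi$ and $f=\ell$. By \eqref{eq:generator},
\begin{align*}
-\frac{\mathrm d}{\mathrm d\tau}\bE[\phi(x_1)\ell_\tau(\xi_\tau)]=\Phi(\tau)+\bE[\nabla\phi^\top KMg]-\bE[\phi\langle D,H\rangle].
\end{align*}
The last two terms are $O(\gamma\sqrt{k/(\tau\omega)})$ and $O(\gamma k/\tau)$. Integration gives
\begin{align}
\bE\big[\phi(x_1)\big(\ell_{\tau_1}(x_1)-\ell_{\tau_T}(x_T)\big)\big]=\int_{\tau_1}^{\tau_T}\Phi(\tau)\diff\tau+O(\gamma kL). \label{eq:integral}
\end{align}
Here and in the next step, we integrate for fixed $U$ and then average, which Lemma~\ref{lem:moments} permits.

\paragraph{Step 4: comparing the sum with the integral.}
Apply \eqref{eq:derivative} to each term of $\Phi$, and use \eqref{eq:generator} and $M'=-AM$. This gives
\begin{align*}
\Phi'(\tau)={}&\bE\Big[(M\nabla\phi)^\top\big(z-2Ag-(2I+K)Hg\big)-\tr\big(M\nabla^2\phi\,M(I+K)H\big)\Big]\\
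&+\bE\Big[\phi\Big(g^\top z+\langle D,H^2\rangle-g^\top(H+A)g-\tfrac12\|H\|_\frob^2\Big)\Big].
\end{align*}
Condition on $(U,\xi_\tau)$ and apply \eqref{eq:smoothing}. Then use $|Hg|/\sqrt\omega\le\|H\|_\frob^2+|g|^2/\omega$, the bounds \eqref{eq:pointwise}, and $\omega\le\tau$. We obtain
\begin{align*}
|\Phi'(\tau)|\lesssim\frac k{\tau\omega}+\bE\big[\|H\|_\frob^2+|g^\top Hg|\big].
\end{align*}
On $[\tau_{t-1},\tau_t]$ we have $\tau-\tau_{t-1}\le\min\{\omega,h\tau\}$. Hence, by \eqref{eq:integrated},
\begin{align*}
\Big|\sum_{t=2}^T\beta_t\Phi(\tau_t)-\int_{\tau_1}^{\tau_T}\Phi\diff\tau\Big|
&\le\int_{\tau_1}^{\tau_T}\min\{\omega,h\tau\}\,|\Phi'|\diff\tau\\
&\lesssim k\int_{\tau_1}^{\tau_2}\frac{\diff\tau}\tau+hk\int_{\tau_2}^{\tau_T}\frac{\diff\tau}\omega+hkL\lesssim hkL.
\end{align*}
The last step uses $\tau_2-\tau_1\ge h\tau_1$ and $\log(1/h)\le L$. Subtracting \eqref{eq:integral} from \eqref{eq:sum} proves \eqref{eq:claim}. \qed

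\subsection{Proof of Theorem~\ref{thm:lower}}

Rescaling $Y_t$ by $1/\sqrt{\ol\alpha_t}$ preserves the form of \eqref{eq:general}. After rescaling, the forward marginal at noise level $u=\tau_t\ge0$ has variance $j+u$ on block $j\in\{1,2,3\}$, and its score on that block is $-y^{(j)}/(j+u)$. Also $\tau_1\le1$.

Choose $\delta\asymp\sqrt{\log d/d}$ so that $\bP\{|3\chi^2_{d/3}/d-1|>\delta/4\}\le d^{-30}$. Call a triple $v=(v_1,v_2,v_3)$ \emph{matched at level $u$} if $|v_j/(j+u)-1|\le\delta$ for all $j$. Define
\begin{align*}
\cS_u\defn\Big\{y:\ \Big|\frac{3|y^{(j)}|^2}{d(j+u)}-1\Big|\le\frac\delta4\ \text{ for }j=1,2,3\Big\}.
\end{align*}
The forward marginal at level $u$ gives $\cS_u$ probability at least $1-3d^{-30}$. A centered Gaussian whose block variances are not matched at level $u$ gives it probability at most $d^{-30}$.

\paragraph{Step 1: the score estimates.}
Define triples $v^{(t)}$ recursively, starting from the three equal initial variances. If $v^{(t)}$ is matched at level $u=\tau_t$, use the exact score at step $t$ and define $v^{(t-1)}$ by
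\begin{align}
v_j'=\Big(\kappa-\frac\eta{j+u}\Big)^2v_j+\sigma^2, \label{eq:triple}
\end{align}
where $\kappa,\eta,\sigma$ are the rescaled coefficients of that step. Otherwise, use the exact score on $\cS_u$ and zero outside it, and set $v_j'=\kappa^2v_j+\sigma^2$.

In the original scaling, $X_t$ has covariance at least $I_d$, so $\bE|s_t^\star(X_t)|^4\le3d^2$. By Cauchy--Schwarz, each squared score error is at most $3d^{-14}\le d^{-10}$.

Consider the Gaussian chain that uses the zero score at all unmatched steps. It has block variances $v^{(t)}$, and it agrees with the sampler except with probability $Td^{-30}$. If $v^{(1)}$ is not matched at level $\tau_1$, the set $\cS_{\tau_1}$ gives the claimed TV bound. So assume that $v^{(1)}$ is matched. We show that $T\gtrsim1/\delta$, which completes the proof.

List the matched triples in the order in which they occur. Merging each matched step with the unmatched steps after it, we see that consecutive triples in the list are related by a map of the form \eqref{eq:triple}. The first triple has equal entries, so its level exceeds $2$. The last has level at most $1$. Discard everything before the last triple whose level exceeds $2$. Write
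\begin{align*}
\partial v\defn\frac{v_3-v_1}2,\qquad\partial^2v\defn v_1-2v_2+v_3.
\end{align*}
A triple matched at a bounded level has $\partial v=1+O(\delta)$ and $\partial^2v=O(\delta)$.

\paragraph{Step 2: all remaining levels are bounded.}
Let $v$ be the first remaining triple and $u$ its level. The next triple $v'$ has level at most $2$, so $v_j'\le6$. Suppose that $\epsilon\defn\delta+1/u$ is small. Then
\begin{align*}
\Big(\kappa-\frac\eta{j+u}\Big)\sqrt{v_j}=l_j\big(1+O(\epsilon)\big),\qquad l_j\defn\frac{\kappa(j+u)-\eta}{\sqrt u}.
\end{align*}
Hence $l_j=O(1)$ and $v_j'=l_j^2+\sigma^2+O(\epsilon)$. The sequence $l_j$ is affine in $j$, with some slope $s$. Thus
\begin{align*}
\partial^2v'=2s^2+O(\epsilon),\qquad\partial v'=2l_2s+O(\epsilon).
\end{align*}
The first relation forces $s=O(\sqrt\epsilon)$, and the second then contradicts $\partial v'=1+O(\delta)$. So $u$ is at most a universal constant when $d$ is large.

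\paragraph{Step 3: each step creates curvature.}
Consider any remaining step \eqref{eq:triple}. The numbers $\kappa-\eta/(j+u)$ are bounded for $j=1,2$, so $\kappa,\eta=O(1)$. Since $v$ is matched,
\begin{align*}
v_j'=\kappa^2v_j+\frac{\eta^2}{j+u}+\sigma^2-2\kappa\eta+O(\delta|\eta|).
\end{align*}
It follows that $\kappa^2=\partial v'/\partial v+O(|\eta|)$, that $v_1'\ge\kappa^2v_1-O(|\eta|)$, and that
\begin{align*}
\partial^2v'=\kappa^2\,\partial^2v+\frac{2\eta^2}{(1+u)(2+u)(3+u)}+O(\delta|\eta|).
\end{align*}
Substitute the expression for $\kappa^2$, divide by $\partial v'$, and recall that $\partial^2v=O(\delta)$. For universal constants $c',C'>0$ we get
\begin{align*}
\frac{v_1'}{\partial v'}\ge\frac{v_1}{\partial v}-C'|\eta|,\qquad\frac{\partial^2v'}{\partial v'}\ge\frac{\partial^2v}{\partial v}+c'\eta^2-C'\delta|\eta|.
\end{align*}
Sum both inequalities over the remaining steps, and put $B=\sum|\eta|$. The ratio $v_1/\partial v=1+u+O(\delta)$ drops by at least $1/2$ in total, so $B\gtrsim1$. The ratio $\partial^2v/\partial v$ is $O(\delta)$ at both ends, so $\sum\eta^2\lesssim\delta(1+B)\lesssim\delta B$. By Cauchy--Schwarz, $B^2\le T\sum\eta^2\lesssim T\delta B$. Therefore $T\gtrsim1/\delta$. \qed

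\section{Proof of lemmas and corollaries}
\label{sec:lemmas}

In the first two proofs we work in one eigendirection, so that $A_t=1/(\lambda+\tau_t)$ is a scalar. Put $w_t=\sqrt{\beta_t}A_{t-1}$, $a_t=\Var(\theta_t)$ and $b_t=\Cov(\theta_t,\theta_1)$. By \eqref{eq:theta}, $a_T=b_T=A_T$ and
\begin{align}
a_{t-1}-a_t=w_t^2R_{tt}(\lambda)+2w_t\sum_{s>t}w_sR_{ts}(\lambda),\qquad b_{t-1}-b_t=w_t\sum_sw_sR_{ts}(\lambda). \label{eq:increments}
\end{align}
We have $x_t\sim p_{U,\tau_t}$ exactly when $a_t=A_t$ in every direction. Note also that $A_{t-1}-A_t=\beta_tA_{t-1}A_t$.

\subsection{Proof of Lemma~\ref{lem:calibration}}

\paragraph{The setting of Theorem~\ref{thm:variance}.}
The logistic density $f(u)=e^u/(1+e^u)^2$ has Fourier transform $\pi s/\sinh(\pi s)$. For $h\le1$ and any $u$, Poisson summation gives
\begin{align*}
\Big|h\sum_{j\in\mathbb Z}f(u+jh)-1\Big|\le2\sum_{i\ge1}\frac{2\pi^2i/h}{\sinh(2\pi^2i/h)}\lesssim e^{-\pi^2/h}.
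\end{align*}
Now $\lambda\tau_tA_t^2=f(\log(\tau_t/\lambda))$, and $f(u)\le e^{-|u|}$ controls the two tails of the sum. Thus
\begin{align}
\lambda\sum_{t=1}^{T-1}h\tau_tA_t^2=1+O\Big(e^{-\pi^2/h}+\frac{\tau_1}\lambda+\frac\lambda{\tau_T}\Big)=1+O\big((dT)^{-2}\big). \label{eq:quadrature}
\end{align}
Here we used $1/h\ge L$ and $\lambda_0\le\lambda\le\bE|X_0|^2$. Likewise, $\lambda(A_1-A_T)=1+O((dT)^{-2})$. Set
\begin{align*}
R(\lambda)\defn\frac{A_1-A_T}{\sum_{t=1}^{T-1}h\tau_tA_t^2}\,\zeta^\star I=\big(1+O((dT)^{-2})\big)R.
\end{align*}
Since $\zeta^\star\beta_t=h\tau_{t-1}$, summing \eqref{eq:increments} gives $a_1=A_1$, which is (c). Parts (a) and (b) follow from the last display and $|\zeta^\star-1|\le h$.

\paragraph{The setting of Theorem~\ref{thm:correlated}.}
We first show that the solution of \eqref{eq:weights} satisfies
\begin{align}
\|c\|_1\le16n^2h. \label{eq:c-bound}
\end{align}
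For $C_0$ large we have $16n^2h\le1$. The interval $\mathcal J=[1,e^{mh}]$ then has length at least $1/2$, and each of its points is within $h$ of a node $e^{jh}$ with $0\le j\le m$. Let $F$ be a polynomial of degree at most $n$ with $F(1)=0$. Markov's inequality for polynomials gives $\sup_{\mathcal J}|F'|\le4n^2\sup_{\mathcal J}|F|$. Hence $\sup_{\mathcal J}|F|\le2\max_{1\le j\le m}|F(e^{jh})|$, and
\begin{align*}
|F(e^h)|\le2h\sup_{\mathcal J}|F'|\le16n^2h\max_{1\le j\le m}|F(e^{jh})|.
\end{align*}
By the Hahn--Banach theorem, there is a vector $c$ satisfying \eqref{eq:c-bound} with $F(e^h)=\sum_jc_jF(e^{jh})$ for all such $F$. This identity is equivalent to \eqref{eq:weights}, so the minimizer also satisfies \eqref{eq:c-bound}.

Let $R(\lambda)$ have the same off-diagonal entries as $R$, and put
\begin{align*}
R_{tt}(\lambda)\defn f_\lambda(e^h)-\sum_{j=1}^{m\wedge(T-t)}c_jf_\lambda(e^{jh}),\qquad f_\lambda(r)\defn\frac{\lambda+\tau_{t-1}}{\lambda+r\tau_{t-1}}.
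\end{align*}
Then $R(0)=R$. Since $w_{t+j}/w_t=e^{jh/2}f_\lambda(e^{jh})$, equation \eqref{eq:increments} gives $a_{t-1}-a_t=w_t^2f_\lambda(e^h)=A_{t-1}-A_t$. This proves (c). Since $1/r\le f_\lambda(r)\le1$ for $r\ge1$, the row sums in (a) are at most $h+2\|c\|_1\le\gamma$.

For (b), expand $f_\lambda$ around $r=3/2$. On $[1,2]$ this is a geometric series with leading term at most $1$ and ratio at most $1/3$. Therefore $f_\lambda-f_0$, which vanishes at $1$, is within $2\cdot3^{-n}$ of a polynomial of degree at most $n$ that vanishes at $1$. By \eqref{eq:weights},
\begin{align*}
\Big|(f_\lambda-f_0)(e^h)-\sum_{j=1}^mc_j(f_\lambda-f_0)(e^{jh})\Big|\le4\cdot3^{-n}.
\end{align*}
The indices $j>T-t$ omitted from $R_{tt}(\lambda)$ satisfy $e^{jh}\tau_{t-1}\ge\tau_T$. For them, $0\le(f_\lambda-f_0)(e^{jh})\le\lambda/(\lambda+\tau_T)$. Thus $|R_{tt}(\lambda)-R_{tt}|\le4\cdot3^{-n}+\lambda/(\lambda+\tau_T)$. Summing the squares over $t$ and the eigenvalues gives
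\begin{align*}
\bE\|R_U-R\|_\frob^2\lesssim T\Big(d\,9^{-n}+\frac{\bE\,\tr(\Sigma_U)}{\tau_T}\Big)\lesssim T^{-2},
\end{align*}
by \eqref{eq:schedule} and $\bE\,\tr(\Sigma_U)\le\bE|X_0|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:interpolation}}

Within the band of Lemma~\ref{lem:calibration}(a) we have $w_s\le3w_t$. Also $1\le w_t^2/(A_{t-1}-A_t)\le e^h$. So \eqref{eq:increments} gives
\begin{align*}
a_{t-1}-a_t=\rho_t(A_{t-1}-A_t),\qquad b_{t-1}-b_t=\wt\rho_t(A_{t-1}-A_t),\qquad\rho_t,\wt\rho_t=1+O(\gamma).
\end{align*}
For $\tau\in[\tau_{t-1},\tau_t]$, write $A=A(\tau)$ and set $a=a_t+\rho_t(A-A_t)$ and $b=b_t+\wt\rho_t(A-A_t)$. The pair $(a,b)$ is a convex combination of $(a_{t-1},b_{t-1})$ and $(a_t,b_t)$. We may therefore define $\xi_\tau$, independently across eigendirections, with mean $\mu_U$ and
\begin{align*}
V\defn\Var(\xi_\tau)=\frac a{A^2},\qquad\Gamma\defn\Cov(\xi_\tau,x_1)=\frac b{AA_1}.
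\end{align*}
Put $D=(1-\rho_t)/2$ and $K=\wt\rho_t-1$. Since $A'=-A^2$,
\begin{align}
V'=2AV-\rho_t,\qquad\Gamma'=A\Gamma-(1+K)M. \label{eq:ode}
\end{align}
Summing the increments shows $AV=a/A=1+O(\gamma)$, and then $V'=1+O(\gamma)$. In the setting of Theorem~\ref{thm:correlated}, $\rho_t=1$ and $a=A$.

Return to matrix notation. Differentiating a Gaussian expectation in its covariance gives
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}\bE[\psi f]=\bE\big[\psi\,\partial_\tau f+\tfrac12\psi\langle V',\nabla^2f\rangle+\nabla\psi^\top\Gamma'\nabla f\big].
\end{align*}
Integration by parts gives
\begin{align*}
\bE\big[\psi\,(\xi_\tau-\mu_U)^\top A\nabla f\big]=\bE\big[\psi\langle AV,\nabla^2f\rangle+\nabla\psi^\top A\Gamma\nabla f\big].
\end{align*}
Expressing $\partial_\tau f$ through $\cA f$ and using \eqref{eq:ode} proves \eqref{eq:derivative}.

For \eqref{eq:smoothing}, consider one direction again. Since $R(\lambda)\succeq I/2$, the conditional covariance of $(Z_s)_{s\le t}$ given $x_T$ and $(Z_s)_{s>t}$ is at least $I/2$. Hence
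\begin{align*}
a_1-\frac{b_t^2}{a_t}=\Var(\theta_1\mid\theta_t)\ge\frac12\sum_{s=2}^tw_s^2\ge\frac12(A_1-A_t).
\end{align*}
The function $a_1-b^2/a$ is concave in $(a,b)$, so it is at least $(A_1-A)/2$ between grid points as well. Dividing by $A_1^2$ shows that
\begin{align*}
\Omega\defn\Cov(x_1\mid\xi_\tau)\succeq\tfrac12\omega M\succeq\tfrac12\omega M^2.
\end{align*}
Let $G$ be the standardized residual of $x_1$ given $\xi_\tau$. Conditionally on $\xi_\tau$, integration by parts gives $\Omega^{1/2}\bE\nabla\phi=\bE[\phi G]$ and $\Omega^{1/2}\bE[\nabla^2\phi]\Omega^{1/2}=\bE[\phi(GG^\top-I)]$. By Bessel's inequality, these have Euclidean and Frobenius norms at most $1$ and $\sqrt2$. This proves \eqref{eq:smoothing}. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{sec:pf-moments}

\paragraph{The setting of Theorem~\ref{thm:correlated}.}
Here $D=0$, $z=0$ and $\xi_\tau\sim p_{U,\tau}$. We use the last relation to define $\xi_\tau$ for all $\tau\ge\tau_1$. Then \eqref{eq:derivative} with $\psi=1$ remains valid, and $I(U;\xi_\tau)\le k$ by data processing. Put $\ol A=\bE[A\mid\xi_\tau]$ and $S=\bE[gg^\top\mid\xi_\tau]$. Differentiating the mixture density gives
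\begin{align}
H=\ol A-A-S. \label{eq:H}
\end{align}
All moments of $g$ and $H$ are finite, because $\nabla\log p_\tau(\xi_\tau)$ is a conditional expectation of $\nabla\log p_{U,\tau}(\xi_\tau)$.

We first show that the precision matrix is nearly determined by the observation:
\begin{align}
\bE\|A-\ol A\|_\frob^2\le8k/\tau^2. \label{eq:precision}
\end{align}
Let $\wt U$ be a conditionally independent copy of $U$ given $\xi_\tau$, with precision matrix $\wt A$. Define
\begin{align*}
\mathcal B\defn-\log\int\sqrt{p_{U,\tau}\,p_{\wt U,\tau}},\qquad F\defn\mathcal B+\frac12\log\frac{p_{\wt U,\tau}(\xi_\tau)}{p_{U,\tau}(\xi_\tau)}.
\end{align*}
If $\wt U$ were instead independent of $(U,\xi_\tau)$, then $e^F$ would have mean $1$. The KL divergence of the actual joint law from that one is $I(\wt U;\xi_\tau)\le k$. The Donsker--Varadhan inequality gives $\bE F\le k$, and exchangeability gives $\bE F=\bE\mathcal B$.

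The function $-\log\det$ is $\tau^2$-strongly convex in Frobenius norm on $\{0\prec A\preceq I/\tau\}$. Evaluating the Gaussian integral and dropping the nonnegative term that involves the means, we get
\begin{align*}
\mathcal B\ge\frac12\log\det\frac{A+\wt A}2-\frac14\log\det A-\frac14\log\det\wt A\ge\frac{\tau^2}{16}\|A-\wt A\|_\frob^2.
\end{align*}
Since $\bE\|A-\wt A\|_\frob^2=2\bE\|A-\ol A\|_\frob^2$, this proves \eqref{eq:precision}.

Let $J(\tau)=\bE|g|^2=\bE\,\tr(S)$. Equations \eqref{eq:derivative}, \eqref{eq:generator} and \eqref{eq:H} give $\frac{\mathrm d}{\mathrm d\tau}I(U;\xi_\tau)=-J/2$ and
\begin{align}
J'=\bE\|S\|_\frob^2-2\bE\langle\ol A,S\rangle-\bE\|A-\ol A\|_\frob^2\ge\bE\|S\|_\frob^2-\frac{2J}\tau-\frac{8k}{\tau^2}. \label{eq:J}
\end{align}
In particular $(\tau^2J)'\ge-8k$, so $4J(r)\ge J(\tau)-8k/\tau$ for $r\in[\tau,2\tau]$. Since $\int_\tau^{2\tau}J\le2k$, we conclude that $\tau J(\tau)\le16k$. Together with $\|H\|_\frob\le\|A-\ol A\|_\frob+\tr(S)$, this proves \eqref{eq:pointwise}.

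By \eqref{eq:H}, $|g^\top Hg|\le g^\top Sg+|g|^2/\tau$, and $\bE[g^\top Sg]=\bE\|S\|_\frob^2$. Hence $\bE[\|H\|_\frob^2+|g^\top Hg|]\lesssim\bE\|S\|_\frob^2+k/\tau^2$. Multiplying \eqref{eq:J} by $\tau$ and integrating by parts gives
\begin{align*}
\int_{\tau_1}^{\tau_T}\tau\,\bE\|S\|_\frob^2\diff\tau\le\tau_TJ(\tau_T)+40kL\lesssim kL.
\end{align*}
This proves \eqref{eq:integrated}.

\paragraph{The setting of Theorem~\ref{thm:variance}.}
Now $A$, $V$ and $D$ are deterministic. Let $\pi$ be the law of $U$, and define the probability measures
\begin{align*}
\nu(\mathrm du)\propto e^{-\frac12(\xi_\tau-u)^\top A(\xi_\tau-u)}\pi(\mathrm du),\qquad\wh\nu(\mathrm du)\propto e^{-\frac12(\xi_\tau-u)^\top V^{-1}(\xi_\tau-u)}\pi(\mathrm du),
\end{align*}
with means $\ol u$ and $\wh u$. The measure $\wh\nu$ is the true posterior of $U$, whereas $\nu$ is the posterior encoded by the score. With $r(u)=A(u-\ol u)$, we have
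\begin{align}
g=r(U),\qquad H=-\int rr^\top\diff\nu,\qquad z=-\int r\,(r^\top Dr)\diff\nu. \label{eq:cumulants}
\end{align}

\emph{Localization.} Write $\xi_\tau=U+V^{1/2}G$ with $G\sim\cN(0,I_d)$. Put $w=V^{-1/2}(u-U)$ and $\Delta=AV-I$, and choose $\delta\asymp h$ with $\|\Delta\|\le\delta\le1/2$. Up to normalization, the densities of $\wh\nu$ and $\nu$ with respect to $\pi$ are $e^{\wh\varphi}$ and $e^{\varphi}$, where
\begin{align*}
\wh\varphi=G^\top w-\tfrac12|w|^2,\qquad\varphi=\wh\varphi+G^\top\Delta w-\tfrac12w^\top\Delta w.
\end{align*}
Partition $\cX$ into at most $e^k$ cells, each within $\sqrt{\lambda_0/d}$ of a center. Let $\Xi\ge1$ be the least number such that the cell of $U$ has $\pi$-mass at least $e^{-\Xi}$ and
\begin{align*}
|G^\top w|+\delta^{-1}|G^\top\Delta w|\le\sqrt\Xi\,(1+|w|)\qquad\text{for all }u\in\cX.
\end{align*}
Then, for a universal constant $C_2$,
\begin{align}
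\bP\{\Xi>C_2(k+s)\}\lesssim e^{-s},\qquad s\ge0. \label{eq:Xi}
\end{align}
Indeed, the cells of mass below $e^{-k-s}$ have total mass at most $e^{-s}$. At each center, $G^\top w$ and $\delta^{-1}G^\top\Delta w$ are centered Gaussians given $U$, with variance at most $|w|^2$, so a union bound applies. Since $V\succeq\lambda_0I/2$, moving from a center to a point of its cell changes $w$ by at most $\sqrt{2/d}$. Finally, $|G|^2/d\lesssim1+s$ with probability at least $1-e^{-s}$.

Both $\varphi$ and $\wh\varphi$ are at most $O(\Xi)-|w|^2/8$ on $\cX$, and at least $-O(\Xi)$ on the cell of $U$. Both normalized densities are therefore at most $\exp(C_3\Xi-|w|^2/8)$ for a universal $C_3$. On the set $\cF\defn\{u:|w|^2>16(C_3+1)\Xi\}$ they are at most $\exp(-1-|w|^2/16)$. It follows that
\begin{align}
\wh\nu(\cF)\le\frac12,\qquad\int_\cF|w|^2\diff\nu\lesssim1,\qquad\int|w|^j\diff(\nu+\wh\nu)\lesssim\Xi^{j/2}\quad(j=1,2,3). \label{eq:localized}
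\end{align}
Since $\|AV^{1/2}\|\lesssim\tau^{-1/2}$, equation \eqref{eq:cumulants} yields
\begin{align*}
|g|^2+\tr(-H)\lesssim\Xi/\tau,\qquad|z|\lesssim h(\Xi/\tau)^{3/2}.
\end{align*}
Now \eqref{eq:pointwise} follows from \eqref{eq:Xi}, because $H\preceq0$ and $hk\le1$.

\emph{Comparison of the posteriors.} Define
\begin{align*}
B\defn\int A(u-\wh u)(u-\wh u)^\top A\diff\nu=-H+A(\ol u-\wh u)(\ol u-\wh u)^\top A,\qquad\wh B\defn A\,\Cov_{\wh\nu}(u)\,A.
\end{align*}
Both matrices are functions of $\xi_\tau$. They satisfy $0\preceq-H\preceq B$ and $\bE[gg^\top\mid\xi_\tau]\preceq\wh B+B$. Hence
\begin{align*}
\bE\big[\|H\|_\frob^2+|g^\top Hg|\big]\lesssim\bE\|B\|_\frob^2+\bE\|\wh B\|_\frob^2.
\end{align*}
Suppose that $h\Xi\le1$. Outside $\cF$ we then have $|\varphi-\wh\varphi|\lesssim1$, and so $\mathrm d\nu/\mathrm d\wh\nu\lesssim1$ there, by the first bound in \eqref{eq:localized}. The other two bounds show that the part of $B$ coming from $\cF$ has trace $O(1/\tau)$. Thus $\|B\|_\frob\lesssim\|\wh B\|_\frob+1/\tau$.

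If $h\Xi>1$, we use $\|B\|_\frob\lesssim\Xi/\tau$. For $C_0$ large we have $1/h\ge2C_2k$, so \eqref{eq:Xi} gives $\bE[\Xi^2;\,h\Xi>1]\lesssim1$. Altogether,
\begin{align}
\bE\big[\|H\|_\frob^2+|g^\top Hg|\big]\lesssim\bE\|\wh S\|_\frob^2+\tau^{-2},\qquad\wh S\defn V^{-1}\Cov_{\wh\nu}(u)V^{-1}. \label{eq:reduce}
\end{align}

\emph{Integration over the noise level.} We use the standard identity of stochastic localization \citep{eldan2013,benton2024}. If a bounded random vector is observed in Gaussian noise of precision $\Pi(\tau)$, its posterior covariance $\mathcal C$ satisfies $\frac{\mathrm d}{\mathrm d\tau}\bE\,\mathcal C=-\bE[\mathcal C\,\Pi'\,\mathcal C]$. Take $\Pi=V^{-1}$. Since $I/2\preceq V'\preceq2I$, and $\bE\,\tr(\wh S)\lesssim k/\tau$ by \eqref{eq:localized}, we get
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}\bE\,\tr(\wh S)=\bE\,\tr(\wh SV'\wh S)-2\bE\,\tr(V^{-1}V'\wh S)\ge\frac12\bE\|\wh S\|_\frob^2-O\Big(\frac k{\tau^2}\Big).
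\end{align*}
Multiplying by $\tau$ and integrating by parts gives $\int_{\tau_1}^{\tau_T}\tau\,\bE\|\wh S\|_\frob^2\diff\tau\lesssim kL$. With \eqref{eq:reduce}, this proves \eqref{eq:integrated}. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Order the steps as they are executed, and factor $R=BB^\top$ with $B$ lower triangular. Under $Q$ the noise is $BG$, where the blocks $G_t$ are independent standard Gaussian vectors. Stack the vectors $\sqrt{\beta_t}(\wt s_t-\nabla\log p_{\tau_t})(y_t)$ and apply $B^{-1}$ to obtain a vector $u$. Each block $u_t$ is determined before $G_t$ is drawn, and $|u|\le\sqrt2\,\cE$. Moreover,
\begin{align*}
\frac{\mathrm d\wh Q}{\mathrm dQ}=\exp\Big(\mathcal M-\frac12|u|^2\Big),\qquad\mathcal M\defn\sum_tu_t^\top G_t.
\end{align*}
For $r>0$, stop this sum just before the running total of $|u_t|^2$ exceeds $r^2$. Chebyshev's inequality gives
\begin{align*}
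Q\{|\mathcal M|>r\}\le Q\{|u|>r\}+r^{-2}\,\bE_Q[|u|^2\wedge r^2].
\end{align*}
Integrating over $r\in(0,1)$ yields $\bE_Q[|\mathcal M|\wedge1]\le3\bE_Q[|u|\wedge1]$. Therefore
\begin{align*}
\TV(Q,\wh Q)=\bE_Q\big(1-e^{\mathcal M-|u|^2/2}\big)_+\le\bE_Q[|\mathcal M|\wedge1]+\bE_Q\big[\tfrac12|u|^2\wedge1\big]\le4\bE_Q[|u|\wedge1],
\end{align*}
which proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:populations}}

Take $U=(J,W)$. Let $\ol W$ be the center nearest to $W$ in a minimal $\sqrt{\tau_1}$-cover of $\cX_J$. By the chain rule, $I(U;X_1)$ is at most the entropy of $(J,\ol W)$ plus $I(U;X_1\mid J,\ol W)$. The entropy is at most $\log N+\max_j\log N_{\sqrt{\tau_1}}(\cX_j)$. The conditional mutual information is at most
\begin{align*}
\bE\,\KL\big(\cN(W,\Sigma_J+\tau_1I_d)\,\|\,\cN(\ol W,\Sigma_J+\tau_1I_d)\big)\le\frac{\bE|W-\ol W|^2}{2\tau_1}\le\frac12.
\end{align*}
So Assumption~\ref{ass:mixture} holds with the stated $k$. \qed

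\subsection{Proof of Corollary~\ref{cor:sharp}}

For this target, the rescaled sampler is exactly \eqref{eq:planted} with $\mu_U=0$, $\lambda=1$ and noise covariance $\zeta I$. Since $\ol\alpha_1=A_1$, equation \eqref{eq:increments} gives
\begin{align*}
v=\frac{a_1}{A_1}=(1+\tau_1)\Big(A_T+\frac\zeta{\zeta^\star}\sum_{t=1}^{T-1}h\tau_tA_t^2\Big).
\end{align*}
The condition $T\ge2L^2$ implies $1/h\ge L$, so the claim follows from \eqref{eq:quadrature}. \qed

\end{document}
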